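# A Short Proof of the Nearest Neighbor Bound for Blind Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind regression is the problem of completing an $m\times n$ matrix whose entries are a Lipschitz function of unobserved row and column features. The features are i.i.d. in compact metric spaces, the noise is independent, centered and bounded with variance $\gamma^2$, and each entry is revealed independently with probability $p$. For $p\ge\max\{m^{-1+\delta},n^{-1/2+\delta}\}$, Song (2016) bounded the expected fraction of entries that the user-user nearest neighbor algorithm misses by more than $\epsilon$. The leading term of that bound is $(3\rho+\gamma^2)/\epsilon^2$, for any fixed $\rho>0$.

We give a short, self-contained proof of this theorem. We view the algorithm as a least squares fit of a row and an offset. The difference between the true and empirical losses is affine in the offset, so only two offsets per row need to be examined. This yields a bound in expectation, without concentration inequalities for sample variances, sample means or the number of neighbors. The argument also removes a multiplicative factor from the original bound.

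## 1 Introduction

### 1.1 Background

Neighborhood-based collaborative filtering predicts a user's rating of a movie from the ratings of similar users. Song [11] studied the following version. Among the users who rated the movie and have enough rated movies in common with the target user, pick the one whose rating differences from the target have the least sample variance. Copy that user's rating, shifted by the average difference. Theorem 1 of [11] gives a finite sample guarantee for this rule in a nonparametric latent variable model.

The difficulty is that the same data choose the neighbor and estimate the shift. With many users to choose from, some user may look similar by accident.

### 1.2 Related Work

**Blind regression:** The theorem comes from Song's thesis [11] and the conference paper of Lee, Li, Shah and Song [7]. The proof in [11] conditions on four events:

1. The number of candidate rows is near its mean.
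2. Some candidate is close to the target.
3. All sample means are accurate.
4. All sample variances are accurate.

It has five main lemmas, and uses Chernoff bounds, Bernstein's inequality and the Maurer–Pontil inequality [10], which rests on the entropy method. Li, Shah, Song and Yu [8] give a longer analysis of the $k$-nearest neighbor version and bound its mean squared error. Averaging over neighbors reduces the noise, and we do not reprove that result.

**Other nearest neighbor estimators:** Dwivedi et al. [5] prove entrywise bounds under sequential sampling. Sadhukhan, Paul and Dwivedi [6] bound the error of a weighted estimator in terms of estimated row distances and their largest deviation from the true distances. Their bound resembles our Lemma 1 in form, but it concerns a different estimator and takes concentration of the distances as a hypothesis.

**Classical tools:** Comparing an empirical minimizer with a fixed competitor is the basic argument of empirical risk minimization [4, Chapter 8]. The exponential bound for nonnegative variables used below is that of Maurer [9], and passing from it to an expected maximum is standard [2, Section 2.5]. Our Lemma 2 adapts Lemmas 1 and 2 of [11], and its first step goes back to Cover and Hart [3]. We prove each of these steps where it is used.

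### 1.3 Our Contribution

We replace the last two of the four events by one inequality in expectation (Lemma 1). The sample variance enters only through its unbiasedness, for a single row. The accuracy of the sample mean is never estimated, because the squared loss accounts for the row and the shift together. The first event is not needed either, since it suffices to find one good candidate (Lemma 2).

The only probabilistic inequalities we invoke are Markov's and Jensen's. The two lemmas give an explicit bound valid for every $p$ (Theorem 2), and Song's theorem follows from it.

### 1.4 Organization of the Paper

Section 2 describes the model and the algorithm. Section 3 states the theorems and derives them from the two lemmas, which are proved in Section 4. Section 5 concludes.

## 2 Model and Algorithm

This section fixes the setting, which is that of [11, Chapter 3].

### 2.1 Model and Notation

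Row $u\in[m]$ has a feature $x_1(u)\in\mathcal X_1$, and column $i\in[n]$ has a feature $x_2(i)\in\mathcal X_2$. The true and noisy ratings are

$$R(u,i)=f(x_1(u),x_2(i)),\qquad A(u,i)=R(u,i)+\eta(u,i).$$

Both are defined for every entry, whether or not it is observed.

**Assumptions.**

1. The spaces $(\mathcal X_1,d_1)$ and $(\mathcal X_2,d_2)$ are compact metric spaces of diameter at most $B_{\mathcal X}$.
2. Row features are i.i.d. with law $P_1$, and column features are i.i.d. with law $P_2$.
3. The function $f$ is $L$-Lipschitz for the metric $\max\{d_1,d_2\}$.
4. The noise variables are independent, with mean $0$, variance $\gamma^2$ and $|\eta(u,i)|\le B_\eta$.
5. Entries are observed independently with probability $p$. The pattern of observed positions is called the *mask*.

Row features, column features, noise and mask are mutually independent. We write

$$B=2(LB_{\mathcal X}+B_\eta),\qquad h(r)=\operatorname*{ess\,inf}_{x_0\sim P_1}P_1\{x:d_1(x,x_0)\le r\}.$$

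### 2.2 Description of the Algorithm

Fix a target $(u,i)$ and a threshold $\beta\ge2$. For $v\ne u$, put

$$Z_{vj}=A(u,j)-A(v,j),\qquad \mathcal O_v=\{j\ne i:(u,j)\text{ and }(v,j)\text{ are observed}\}.$$

Note that $|Z_{vj}|\le LB_{\mathcal X}+2B_\eta\le B$. The set of *candidates* is

$$\mathcal S=\{v\ne u:(v,i)\text{ is observed and }|\mathcal O_v|\ge\beta\}.$$

For each candidate, compute

$$\bar Z_v=\frac1{|\mathcal O_v|}\sum_{j\in\mathcal O_v}Z_{vj},\qquad s_v^2=\frac1{|\mathcal O_v|-1}\sum_{j\in\mathcal O_v}(Z_{vj}-\bar Z_v)^2 .$$

Let $u^*\in\mathcal S$ minimize $s_v^2$, with ties broken by index. The estimate is

$$\hat R(u,i)=A(u^*,i)+\bar Z_{u^*}.$$

The condition $j\ne i$ is automatic when the target is unobserved. In general it ensures that the estimate never uses the entry $(u,i)$.

The population counterpart of $s_v^2$, apart from the noise, is

$$\sigma_v^2=\operatorname{Var}_{x\sim P_2}\big[f(x_1(u),x)-f(x_1(v),x)\big].$$

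### 2.3 Performance Metric

Call $(u,i)$ a *miss* if $|\hat R(u,i)-R(u,i)|>\epsilon$ or if no estimate is defined. Then $\mathrm{Risk}_\epsilon$ is the fraction of misses in an evaluation set $E$, and is zero if $E$ is empty.

The set $E$ may be fixed in advance, or it may consist of all unobserved entries. A uniform random sample of the unobserved entries has the same expected risk as the latter, so it is covered too.

## 3 Main Theorems

We state Song's theorem and the explicit bound behind it, and then prove both. The assumptions of Section 2 are in force throughout.

### 3.1 Consistency of the Nearest Neighbor Algorithm

**Theorem 1** (Song [11, Theorem 1])**.** *Let $\epsilon,\delta,\rho>0$ and $p\ge\max\{m^{-1+\delta},n^{-1/2+\delta}\}$. With $\beta=np^2/2$ and $C=\min\{h(\sqrt\rho/L),1/6\}$,*

$$\mathbb E[\mathrm{Risk}_\epsilon]\le\frac{3\rho+\gamma^2}{\epsilon^2}\left(1+\frac{3\cdot2^{1/3}}{\epsilon}n^{-2\delta/3}\right)+O\left(\exp\left(-\frac{Cm^\delta}4\right)+m^\delta\exp\left(-\frac{n^{2\delta/3}}{5B^2}\right)\right).$$

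We prove this with the factor multiplying $(3\rho+\gamma^2)/\epsilon^2$ replaced by $1$, and without the assumption $m\le n$ made in [11].

Our implied constant depends only on $\delta$, $\rho$ and $B$. The constant in [11] also depends on $\rho$, since that proof absorbs a term $12m^\delta\exp(-c\rho^2n^{2\delta})$. Ours can be taken independent of $\rho$ in the range $\rho\ge2B\delta^{-1/2}n^{-2\delta/3}$.

**Theorem 2** (Explicit bound)**.** *Let $p\in(0,1]$, $\epsilon>0$, $\rho\ge0$ and $\beta=np^2/2$. Then*

$$\mathbb E[\mathrm{Risk}_\epsilon]\le\frac{\gamma^2+\rho+\Delta}{\epsilon^2}+e^{-(m-1)p\,h(\sqrt\rho/L)}+2\left(\frac2e\right)^{\beta},\tag{3.1}$$

*where $\Delta=4B^2\sqrt{2\log(2m)/\beta}$.*

For $r>0$ we have $h(r)>0$. Indeed, finitely many balls of radius $r/2$ cover $\mathcal X_1$, and almost every point lies in one of positive mass. Hence, for a fixed model, (3.1) gives $\limsup\mathbb E[\mathrm{Risk}_\epsilon]\le\gamma^2/\epsilon^2$ whenever $mp\to\infty$ and $np^2/\log m\to\infty$. If $P_1$ has finite support, then $h(0)>0$ and (3.1) is informative at $\rho=0$.

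### 3.2 Proof of Theorem 2

The proof uses two facts from Section 4. Given the mask and the row features, Lemma 1 bounds the mean squared error by $\gamma^2+\sigma_w^2+\Delta$ for every candidate $w$. Lemma 2 provides a candidate with $\sigma_w^2\le\rho$.

*Proof.* If $\beta<2$, the last term of (3.1) exceeds $1$ and there is nothing to prove. So let $\beta\ge2$.

Fix $(u,i)$, and suppose the other entries are observed independently with a common probability $q\ge p$. The event that some candidate has $\sigma_w^2\le\rho$ is determined by the mask and the row features. On this event, Lemma 1 and Markov's inequality bound the conditional probability of a miss by the first term of (3.1). By Lemma 2, the other two terms bound the probability that the event fails.

So the probability of a miss at $(u,i)$ is at most the right side of (3.1). For a fixed set $E$, take $q=p$ and average over $E$.

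Now let $E$ be the set of all unobserved entries. Generate the mask from independent uniform labels in $[0,1]$, observing the entries with label at most $p$. Given the mask, if $E$ is nonempty, the entry with the largest label is uniform on $E$. Given that entry and its label $t>p$, the other entries are observed independently with probability $q=p/t\ge p$. The same bound therefore applies. ∎

### 3.3 Proof of Theorem 1

*Proof.* Put $y=n^{2\delta/3}$ and $T=m^\delta e^{-y/(5B^2)}$. The hypothesis gives $mp\ge m^\delta$ and $\beta\ge y^3/2$.

The second term of (3.1) is at most $e\cdot\exp(-Cm^\delta/4)$. The third is at most $2(2/e)^{y^3/2}$, which is $O(T)$ with a constant depending only on $B$. If $\Delta\le2\rho$, the first term is at most $(3\rho+\gamma^2)/\epsilon^2$, and we are done.

If $\Delta>2\rho$, then $\log(2m)>\rho^2y^3/(16B^4)$, so

$$T\ge2^{-\delta}\exp\left(\frac{\delta\rho^2y^3}{16B^4}-\frac y{5B^2}\right).$$

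The exponent is bounded below over $y\ge0$ in terms of $\delta,\rho,B$, and it is nonnegative when $\rho\ge2B\delta^{-1/2}/y$. Thus $\mathrm{Risk}_\epsilon\le1=O(T)$. ∎

## 4 Useful Lemmas and their Proofs

The first lemma concerns only the column features and the noise. The second concerns only the row features and the mask.

### 4.1 Comparison with a Fixed Neighbor

**Lemma 1.** *Let $\beta\ge2$, and condition on the mask and the row features. For every $w\in\mathcal S$,*

$$\mathbb E\big[(\hat R(u,i)-R(u,i))^2\big]\le\gamma^2+\sigma_w^2+\Delta,\qquad\text{where }\Delta=4B^2\sqrt{2\log(2m)/\beta}.$$

*Proof.* Under the conditioning, the sets $\mathcal S$ and $\mathcal O_v$ are fixed and the columns of $A$ are independent. For each $v$, the variables $Z_{v1},\dots,Z_{vn}$ have a common mean and the common variance $\sigma_v^2+2\gamma^2$. Define the true and empirical losses of a candidate $v$ with offset $c$ by

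$$\ell_v(c)=\mathbb E(Z_{vi}-c)^2,\qquad\hat\ell_v(c)=\frac1{|\mathcal O_v|}\sum_{j\in\mathcal O_v}(Z_{vj}-c)^2 .$$

The noise $\eta(u,i)$ is centered and independent of $\hat R(u,i)-R(u,i)$. The pair $(u^*,\bar Z_{u^*})$ is independent of column $i$. Hence

$$\mathbb E\big[(\hat R(u,i)-R(u,i))^2\big]+\gamma^2=\mathbb E\big[(\hat R(u,i)-A(u,i))^2\big]=\mathbb E\,\ell_{u^*}(\bar Z_{u^*}).\tag{4.1}$$

The terms $c^2$ cancel in $\ell_v(c)-\hat\ell_v(c)$. This difference is therefore affine in $c$, and its maximum on $[-B,B]$ is attained at an endpoint. Set

$$W=\max_{v\in\mathcal S,\ c=\pm B}\big(\ell_v(c)-\hat\ell_v(c)\big).$$

Since $|\bar Z_v|\le B$ and $\hat\ell_v(\bar Z_v)\le s_v^2$ for every candidate,

$$\ell_{u^*}(\bar Z_{u^*})\le s_{u^*}^2+W\le s_w^2+W.\tag{4.2}$$

The sample variance is unbiased, so $\mathbb Es_w^2=\sigma_w^2+2\gamma^2$. By (4.1) and (4.2), it remains to show that $\mathbb EW\le\Delta$.

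Fix $v\in\mathcal S$, $c=\pm B$ and $t>0$, and write $N=|\mathcal O_v|\ge\beta$. Each $(Z_{vj}-c)^2$ lies in $[0,4B^2]$ and has mean $\ell_v(c)$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and then $1+z\le e^z$, we get

$$\mathbb E\,e^{-t(Z_{vj}-c)^2/N}\le\exp\left(-\frac{t\,\ell_v(c)}N+\frac{8B^4t^2}{N^2}\right).$$

Multiplying over $j\in\mathcal O_v$ gives $\mathbb E\,e^{t(\ell_v(c)-\hat\ell_v(c))}\le e^{8B^4t^2/\beta}$. There are at most $2m$ pairs $(v,c)$, so Jensen's inequality yields

$$\mathbb EW\le\frac1t\log\mathbb E\,e^{tW}\le\frac{\log(2m)}t+\frac{8B^4t}\beta .$$

The minimum of the right side over $t>0$ is $\Delta$. ∎

### 4.2 Existence of a Good Neighbor

**Lemma 2.** *Let $\beta=np^2/2$ and $\rho\ge0$. Suppose the entries other than $(u,i)$ are observed independently with probability $q\ge p$. Then*

$$\mathbb P\big(\text{no }w\in\mathcal S\text{ has }\sigma_w^2\le\rho\big)\le e^{-(m-1)p\,h(\sqrt\rho/L)}+2(2/e)^\beta .$$

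*Proof.* Call a row $v\ne u$ *close* if $(v,i)$ is observed and $d_1(x_1(v),x_1(u))\le\sqrt\rho/L$. By the Lipschitz condition, a close row has $\sigma_v^2\le\rho$. For almost every $x_1(u)$, the other $m-1$ rows are close independently, each with probability at least $p\,h(\sqrt\rho/L)$. So the first term bounds the probability that no row is close.

Otherwise, let $w$ be the first close row. It is determined by the row features and column $i$ of the mask. Given these, $N=|\mathcal O_w|$ has law $\mathrm{Bin}(n-1,q^2)$. By Markov's inequality,

$$\mathbb P(w\notin\mathcal S)=\mathbb P(N<\beta)\le2^\beta\,\mathbb E\,2^{-N}\le2^\beta\left(1-\frac{p^2}2\right)^{n-1}\le2^{\beta+1}e^{-\beta}.\qquad∎$$

## 5 Conclusion and Future Work

Song's theorem follows from two facts. In expectation, the selected neighbor is nearly as good as any fixed candidate, and with high probability one good candidate exists. The first fact holds for every fixed mask and uses the Lipschitz condition only to bound the rating differences.

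**Other observation patterns:** For a mask independent of the column features and the noise, Lemma 1 applies unchanged. Only Lemma 2 would have to be replaced.

**Averaging over neighbors:** The term $\gamma^2$ is unavoidable for this estimator, which inherits the noise $\eta(u^*,i)$ in full. It would be interesting to find an equally short analysis of the $k$-nearest neighbor estimator of [8], or of the Gaussian kernel weights of [11]. The monograph [1] gives background on guarantees for such averaging methods.
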